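# Exact Generative Capacity of Visual Autoregressive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Visual Autoregressive (VAR) transformer generates a pyramid of token maps and samples the tokens within each map independently. Existing universality results concern the deterministic network and do not say which image *distributions* this sampler can produce. We determine the threshold for distributional universality. Up to a logarithmic additive term, it equals the number of bits in the pyramid minus the number of bits in its largest scale. Below the threshold, one fixed decoder lets single-layer, single-head VAR transformers approximate every distribution. Above it, some distribution defeats transformers of every size, even when the decoder is fitted to that distribution. We also show that the threshold is attained asymptotically by a decoder that applies one fixed table to patches of bounded size, at all large resolutions. Consequently, with $R$ token bits per pixel and ratio $\kappa$ between consecutive side lengths, the optimal worst-case Wasserstein error tends to $\Delta(R/\kappa^2)$, where $\Delta$ is the worst-case distortion-rate function. Next-token prediction on the same tokens attains $\Delta(R)$.

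## 1 Introduction

Visual Autoregressive (VAR) modeling [TJY+24] replaces next-token prediction by next-scale prediction. The transformer produces token maps of increasing resolution, and a decoder turns them into an image. Generation is fast because all tokens of a scale are drawn at once, independently given the earlier scales.

Chen, Li, Liang, Shi and Song [CLL+25] asked whether this design is universal. They give approximation bounds for deterministic compositions of Lipschitz maps, assuming that the resolution-changing factors are close to interpolation operators. Their model has no sampling step. Experiments indicate that this step matters: independent sampling causes errors that persist as the transformer grows [LBKO26], and the best pyramids increase resolution slowly [Eig26].

Small counterexamples do not settle the matter, because the tokenizer is a design choice. Coarse tokens can coordinate fine ones, and the decoder can create dependencies. This leaves two questions.

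1. **Distributional universality.** With the best decoder, when can a given pyramid generate every image distribution?
2. **Local decoding.** Can the optimum be reached by a decoder whose size and receptive field do not grow with the resolution?

Let scale $k$ have $n_k$ tokens from a codebook of size $V$. Both answers are governed by
$$C:=\Big(\sum_k n_k-\max_k n_k\Big)\log_2 V .$$

- **Exact capacity (Theorems 4.1 and 5.4).** Universality over an image set $\mathcal X$ is achievable when $\log_2|\mathcal X|$ is slightly below $C$, and fails almost completely slightly above $C$. The window is logarithmic in the number of tokens, the codebook size, the inverse accuracy and the description length of the decoder.
- **Local decoders attain the capacity (Theorem 6.6).** One table, applied separately to each patch, serves all distributions, whatever their long-range dependencies.
- **The optimal error at every rate (Theorem 7.2).** In the worst case, a pyramid with side ratio $\kappa$ performs like next-token prediction with a $1/\kappa^2$ fraction of the bits.

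The bounds are informative at practical sizes. The released VAR pyramid has sides $1,2,3,4,5,6,8,10,13,16$ and $V=4096$, so it holds $8160$ bits and $C=5088$. With a suitable decoder, it generates every distribution on any $2^{5002}$ images within total variation $0.01$. On any $2^{5145}$ images, some distribution stays at distance above $0.97$ for all transformers and all decoders specified by $2^{40}$ bits.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the impossibility result, and Section 5 the matching universality result. Section 6 makes the decoder local. Section 7 derives the optimal Wasserstein error. Section 8 concludes.

## 2 Related Work

**Universality of Transformers and VAR.** Transformers approximate continuous sequence-to-sequence maps [YBR+20], even with one attention layer [KS24]. The paper [CLL+25] brings this question to VAR, and [KLL+25] bounds the circuit complexity of VAR. These works study the function computed by the network.

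**Parallel Decoding.** For a fixed token distribution, the KL error of parallel decoding is bounded below by conditional total correlation [Kan+25]. We instead optimize over the decoder and the token distribution, and measure error on images. Auxiliary random variables are known to coordinate parallel tokens [Dra+25, JHC25], an idea related to Wyner's common information [Wyn75]. Using the coarse scales as a random seed and the others to write the image guarantees at most half of the bits. That scheme is asymptotically optimal for $\kappa\ge\sqrt2$ by our lower bound, but it gives only $3072$ bits for the released pyramid.

**Layered Stochastic Networks.** Belief networks also sample layers of conditionally independent units. Their universality, and lower bounds by parameter counting, are studied in [SH08, MA11, MM19]. Theorem 4.1 is a robust relative of those counting bounds. It allows arbitrary conditionals, learned decoders and metric error.

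**Randomness Extraction.** Our decoder inverts a random extractor [NZ96], and Lemma 5.1 is the standard existence argument [Vad12]. Reversing a random hash in order to simulate a source also appears in [YAG14]. We borrow forest rounding from [LST90] and the density-restoring partition from [GPW17]. To our knowledge, the capacity formula, the tensorization in Lemma 6.3 and the local construction are new.

## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 defines the generator. Section 3.3 reduces transformers to arbitrary predictors.

### 3.1 Notations

Logarithms are base $2$, and $x_+=\max(x,0)$. Inside distances we identify a random variable with its law. We write $\mathsf{TV}$ for total variation and $\mathsf{Unif}$ for a uniform law. For positive weights $q$, not necessarily normalized,
$$\mathsf{KL}(X\|q):=\sum_x\Pr[X=x]\log\frac{\Pr[X=x]}{q(x)}.$$
For a metric $\rho$, the Wasserstein distance $W_\rho(X,Y)$ is the minimum of $\mathbb E\rho(X,Y)$ over couplings. We write $d_H$ for the number of differing coordinates and $W_H$ for its Wasserstein distance.

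**Fact 3.1.** The following hold for random variables on finite sets.

- (Pinsker) $\mathsf{TV}(X,Y)\le\sqrt{\mathsf{KL}(X\|Y)}$.
- (Donsker–Varadhan) $\mathbb E g(X)\le \mathsf{KL}(X\|Y)+\log\mathbb E2^{g(Y)}$ for every real function $g$.
- (Marton [Mar86]) If $U$ takes values in $\mathcal U^m$, then $W_H(U,\mathsf{Unif})\le\sqrt{m\,\mathsf{KL}(U\|\mathsf{Unif})/2}$.

### 3.2 VAR Generators

**Definition 3.2 (Pyramid).** A pyramid consists of a codebook size $V\ge2$ and positive scale sizes $n_1,\dots,n_K$. We set
$$n=\sum_kn_k,\qquad B_k=(n_1+\dots+n_k)\log V,\qquad B=B_K,\qquad C=B-\max_kn_k\log V .$$

**Definition 3.3 (VAR Generator).** A generator for a finite image set $\mathcal X$ has two parts.

- A *predictor* assigns a product distribution on $[V]^{n_k}$ to each $k$ and each history $z_{<k}$. The maps $z_1,\dots,z_K$ are drawn in turn from these distributions.
- A *decoder* $D:[V]^n\to\mathcal X$ produces the output $\widehat X=D(z_1,\dots,z_K)$.

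In our lower bounds the decoder may also read independent noise $\xi$, whose law is part of the decoder.

### 3.3 VAR Transformer Blocks

Suppose $n_1=1$, and let $\Phi_j\in\mathbb R^{n_j\times n_{j-1}}$ be injective up-interpolation matrices, for example nearest-neighbor interpolation. At step $k$, a *single-layer VAR transformer* reads a start token and the embedded maps $z_1,\dots,z_{k-1}$, up-interpolated by $\Phi_2,\dots,\Phi_k$. It adds position embeddings. It then applies one softmax attention head and one ReLU feed-forward layer, both with residual connections. A linear softmax head on the last $n_k$ rows gives the token distributions.

**Lemma 3.4 (One Layer Suffices).** The token law of every predictor is a limit in total variation of token laws of single-layer VAR transformers.

*Proof.* Embed the token $v\in[V]$ as the scalar $v$. Let $y_i$ be the interpolated scalar in row $i$, with $y_1=0$ for the start token. Choose position embeddings so that row $i$ is $(y_i,1,e_i,0_n,0_V)$, where $e_i\in\mathbb R^n$ is a basis vector.

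Use the constant coordinate as the query and $y_i$ as the key, and let the value copy $e_i$ into the fourth block. Row $i$ becomes $(y_i,1,e_i,p,0_V)$, with $p_j/p_1=\exp(y_j)$ for every input row $j$. For an output row, $e_i$ determines $k$, and $p$ determines $z_{<k}$ by injectivity.

A ReLU layer interpolates arbitrary values at finitely many distinct points, so it can write any desired logits into the last block. This realizes every predictor with positive probabilities, and these are dense. ∎

We therefore work with predictors from now on.

## 4 Limits of Next-Scale Prediction

This section shows that universality fails above $C$. Balls are closed.

**Theorem 4.1 (The Largest Scale Is Lost).** Suppose that:

- $\rho$ is a metric on $\mathcal X$, and some distribution $\lambda$ gives mass at most $\beta$ to every ball of radius $\epsilon\ge0$;
- $\mathcal D$ is a set of at most $2^P$ decoders;
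- $\delta\in(0,1/3)$ and $t:=\lceil P+B+nV\log(2+nV/\delta)\rceil+1$;
- $k\in[K]$ and an integer $M$ satisfy
$$t\,2^{B_{k-1}}/\delta\le M\le \delta\,2^{B_k-B}/(2\beta).\tag{1}$$

Then the empirical distribution $\mu$ of some points $x_1,\dots,x_M$ has the following property. For every $D\in\mathcal D$, every predictor, and every coupling of $X\sim\mu$ with $\widehat X$,
$$\Pr[\rho(X,\widehat X)\le\epsilon]\le3\delta .$$
Such $k$ and $M$ exist whenever $\log(1/\beta)\ge C+\log(4t/\delta^2)$.

*Proof.* For the last sentence, let $k$ be a largest scale. The endpoints in (1) then have ratio at least $2$, so $M$ can be a power of two.

**Step 1: a net.** Round the law of each token at scale $k$ to a law whose probabilities are multiples of $1/\lceil nV/\delta\rceil$. This gives a set $\mathcal N$ of at most $(2+nV/\delta)^{nV}$ product laws. Every product law on $[V]^{n_k}$ is within total variation $\delta$ of $\mathcal N$.

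**Step 2: the points.** Write a token string as $(u,w,v)$, where $w$ is scale $k$. There are at most $2^{t-1}$ triples $(D,u,p)$ with $D\in\mathcal D$ and $p\in\mathcal N$. For one such triple, put
$$g(x):=\Pr_{w\sim p,\ \xi}\big[\exists v:\ \rho(D(u,w,v,\xi),x)\le\epsilon\big].$$
Draw $x_1,\dots,x_M$ independently from $\lambda$. A union bound over $v$, together with (1), gives $\mathbb Eg(x_i)\le2^{B-B_k}\beta\le\delta/(2M)$.

Call the triple *bad* if $\sum_{i\notin H}g(x_i)>\delta$ for every $H\subseteq[M]$ with $|H|<t$. For a bad triple, summing over one index at a time gives
$$\sum_{i_1,\dots,i_t\text{ distinct}}g(x_{i_1})\cdots g(x_{i_t})>\delta^t .$$
The left side has expectation at most $(\delta/2)^t$, so the triple is bad with probability at most $2^{-t}$. Hence we can fix points for which no triple is bad. Each triple then has a set $H(D,u,p)$ of fewer than $t$ indices, outside which $g(x_i)$ sums to at most $\delta$.

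**Step 3: an arbitrary generator.** Fix $D$ and a predictor. For each $u$, let $p_u\in\mathcal N$ approximate the law of scale $k$ given $u$. The set $H^*=\bigcup_uH(D,u,p_u)$ has size at most $t2^{B_{k-1}}\le\delta M$.

Whatever the later scales do, $\widehat X$ is within $\epsilon$ of some $x_i$ with $i\notin H^*$ with probability at most $2\delta$. Any coupling can be extended so that $X=x_I$ with $I$ uniform on $[M]$. Since $\Pr[I\in H^*]\le\delta$, the claim follows. ∎

**Remark 4.2 (The Hard Distribution Is Easy to Sample).** The proof uses only $t$-wise independence. Let $\mathcal X=\{0,1\}^N$ and let $\lambda$ be uniform. We may take the $x_i$ to be values of a polynomial of degree below $t$ over $\mathbb F_{2^N}$. Then, for $M$ a power of two, a circuit of size $\mathrm{poly}(t,N)$ samples $\mu$ exactly.

## 5 Universality up to Capacity

Section 5.1 builds the decoder. Section 5.2 treats nearly flat distributions. Section 5.3 proves the capacity theorem.

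The predictor draws uniform tokens until it has slightly more randomness than the target needs. It then spends the remaining tokens steering the decoder to a valid image. It can stop only at the end of a scale, so the decoder must tolerate an overshoot of one scale.

### 5.1 A Hashing Decoder

**Lemma 5.1.** Suppose that:

- $a\ge1$ is an integer, $b=a\log V$, and $\epsilon\in(0,1)$;
- $\mathcal S$ is a finite set with $d:=\lfloor2^b/|\mathcal S|\rfloor\ge b/\epsilon^2$;
- $\gamma:=3b/(\epsilon^2d)$.

Then there are disjoint sets $F_x\subseteq[V]^a$ of size $d$, one for each $x\in\mathcal S$, with the following property. Let $Q_j(\cdot|x)$ be the law of the first $j$ tokens of a uniform element of $F_x$. For all $j\in[a]$, $T\subseteq[V]^j$, $p>0$ and laws $\nu$ on $\mathcal S$, if $X\sim\nu$ and $U\sim Q_j(\cdot|X)$, then
$$\Pr[U\in T,\ \nu(X)\le p]\le\mathsf{Unif}(T)+\epsilon+\gamma|T|p.\tag{2}$$

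*Proof.* It suffices that, for every $j$ and nonempty $T$, at most $\gamma|T|$ elements $x$ satisfy $Q_j(T|x)>\mathsf{Unif}(T)+\epsilon$.

Choose the disjoint sets uniformly at random. Fix $j$, $T$, and a set $A\subseteq\mathcal S$ of size $\lfloor\gamma|T|\rfloor+1$. The union of the $F_x$ over $A$ is a uniform subset of size $d|A|$. By Hoeffding's inequality for sampling without replacement [Hoe63], all elements of $A$ exceed the bound with probability at most
$$\exp(-2\epsilon^2d|A|)\le2^{-b|A|}\,2^{-3b|T|}.$$
There are at most $2^{b|A|}$ choices of $A$, at most $2^{b|T|}$ sets $T$ of a given size, and at most $b$ values of $j$. The total failure probability is at most $b\sum_{i\ge1}4^{-bi}<1$. ∎

We let $\psi:[V]^a\to\mathcal S$ be any map that equals $x$ on $F_x$.

### 5.2 Rounding a Coupling

Steering must be deterministic, so we need to turn couplings into functions.

**Lemma 5.2.** Let $(A,Y)$ be finitely supported, and let $\mathcal Y_0$ have at most $M$ elements. There is a map $f$ on the support of $A$ such that every pair $(a,f(a))$ is in the support of $(A,Y)$, and
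$$\mathsf{TV}(f(A),Y)\le\Pr[Y\notin\mathcal Y_0]+\max_{|E|\le M}\Pr[A\in E].$$

*Proof.* Merge all values outside $\mathcal Y_0$ into one symbol $\bot$, and view the support as a bipartite graph. If it has a cycle, alternately add and subtract mass along the cycle until an edge disappears. This preserves both marginals, and repeating it gives a forest.

Let $E$ be the set of values of $A$ with degree at least two. Counting their edges gives $2|E|\le|E|+(M+1)-1$, so $|E|\le M$.

Let $f(a)$ be any neighbor of $a$. If that neighbor is $\bot$, replace it by an original value compatible with $a$. Under the new coupling, $f(A)=Y$ unless $A\in E$ or $Y=\bot$. ∎

**Lemma 5.3 (Flat Distributions).** In the setting of Lemma 5.1, let $s=j\log V$ and let $U_0$ be uniform on $[V]^j$. Suppose $\nu$ has at most $M$ atoms, each of mass at most $p$. Then there is a map $e:[V]^j\to[V]^{a-j}$ with
$$\mathsf{TV}\big(\psi(U_0,e(U_0)),\nu\big)\le M2^{-s}+2\epsilon+2\gamma2^sp .$$

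*Proof.* Take $(X,U)$ as in (2). Then $\tau:=\mathsf{TV}(U,U_0)\le\epsilon+\gamma2^sp$. Lemma 5.2 gives $f$ with $\mathsf{TV}(f(U),X)\le M2^{-s}+\tau$. Each $u$ in the support of $U$ has a completion $(u,e(u))\in F_{f(u)}$. Define $e$ arbitrarily elsewhere. Replacing $U$ by $U_0$ costs another $\tau$. ∎

### 5.3 The Capacity of VAR Transformers

**Theorem 5.4 (Exact Capacity).** Let $\delta\in(0,1/3)$, and let $t$ be as in Theorem 4.1.

- **Part 1.** Suppose $\log|\mathcal X|\le C-\log(K^2BV/\delta^5)-19$. Then there is one decoder with which every distribution on $\mathcal X$ is generated, by some predictor, within total variation $\delta$.
- **Part 2.** Suppose $\log|\mathcal X|\ge C+\log(4t/\delta^2)$. Then for every set of at most $2^P$ decoders, some distribution on $\mathcal X$ has total variation at least $1-3\delta$ from every generator that uses one of them.

*Proof.* Part 2 is Theorem 4.1 with radius $0$ and uniform $\lambda$.

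For Part 1, put $\epsilon=\delta/8$. Reserve the first $g=\lceil\log_V(2K/\epsilon)\rceil$ tokens, in scale order, as *control tokens*. Apply Lemma 5.1 to the other $a=n-g$ tokens with $\mathcal S=\mathcal X$, and decode with $\psi$. Since $V^g\le2KV/\epsilon$, the hypothesis gives $a\ge1$ and
$$d\ge4KB\,2^{B-C}/\epsilon^4,\qquad\text{hence}\qquad\gamma2^{B-C}\le\epsilon^2/K .$$

Let $s_k$ be the number of bits in non-control tokens of scales $1,\dots,k$. Then $s_0=0$, $s_K=b$ and $s_k-s_{k-1}\le B-C$. Given a target $\mu$, define the levels
$$L_k:=\{x:\ 2^{-s_k}/\epsilon\le\mu(x)<2^{-s_{k-1}}/\epsilon\},\qquad p_k:=\mu(L_k).$$
Points in no level have total mass at most $|\mathcal X|2^{-b}/\epsilon\le1/(d\epsilon)\le\epsilon$.

If $p_k>0$, then $s_k>0$, and $\mu(\cdot|L_k)$ has at most $\epsilon2^{s_k}$ atoms, each of mass at most $2^{-s_{k-1}}/(\epsilon p_k)$. By Lemma 5.3, uniform tokens through scale $k$ followed by deterministic tokens generate it with error at most
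$$3\epsilon+\frac{2\gamma2^{B-C}}{\epsilon p_k}\le3\epsilon+\frac{2\epsilon}{Kp_k}.$$

Draw the control tokens uniformly, and use them to select a level or the leftover set with the correct probabilities. By Lemma 5.2, this costs at most $(K+1)V^{-g}\le\epsilon$. If the leftover set is selected, draw all tokens uniformly.

The selection is known in time. Indeed, every rule is uniform through the first scale with $s_k>0$, and all control tokens are drawn by the end of that scale. Given the earlier scales, each token is deterministic or independently uniform, so this is a predictor. Its error is at most $\epsilon+\epsilon+5\epsilon<\delta$. ∎

Taking $\delta=2^{-7}$ and $P=2^{40}$ gives the numbers in Section 1. The same arguments locate the loss for targets of a given entropy: it is the distance from that entropy up to the next scale boundary.

**Corollary 5.5.** Let $t2^{B_{k-1}}/\delta\le M\le\min(\delta2^{B_k},|\mathcal X|)$, and put $C_M:=B-(B_k-\log M)$. Consider the uniform distributions on $M$-element subsets of $\mathcal X$.

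- If $\log|\mathcal X|\le C_M-\log(6B/\delta^3)$, one decoder serves all of them within total variation $5\delta$.
- If $\log|\mathcal X|\ge C_M+\log(2/\delta)$, then for any $2^P$ decoders, one of these distributions forces total variation at least $1-3\delta$.

*Proof.* For the first claim, use Lemma 5.3 with $a=n$, $s=B_k$ and $\epsilon=\delta$. Here $\gamma\le\delta M2^{-B_k}$. For the second, run the proof of Theorem 4.1 with radius $0$, sampling uniformly without replacement. Maclaurin's inequality gives the same bound on the expected products. ∎

## 6 Universality with Local Decoders

The decoder of Section 5 reads the whole pyramid. We now apply a small hashing decoder separately to many cells of tokens. Section 6.1 gives the setting. Section 6.2 shows that the cells can be hashed in parallel. Section 6.3 handles one scale, and Section 6.4 all scales.

The difficulty is that different cells must stop drawing at different scales, while their contents may depend on one another arbitrarily.

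### 6.1 Cells and Dense Distributions

**Assumption 6.1.** Throughout this section:

- There are $m$ disjoint *cells* of tokens, spread over $L$ scales that we number $1,\dots,L$. Each cell has $a_k\ge1$ tokens at scale $k$.
- We put $a=\sum_ka_k$, $\ s_k=(a_1+\dots+a_k)\log V$, $\ b=s_L$ and $b_*=\max_ka_k\log V$.
- The number $b$ exceeds a sufficiently large absolute constant. We put $c=\sqrt b$ and $\delta=b^{-1/8}$.
- The cell alphabet $\mathcal S$ satisfies $\log|\mathcal S|\le b-b_*-\delta b$.
- Earlier scales contain at least $2L\lceil2\delta am\rceil$ further tokens, which serve as control tokens.

Since $\log d\ge b_*+b^{7/8}-1$, Lemma 5.1 applies with $\epsilon=2^{-2c}$. Fix the resulting map $\psi$. It does not depend on $m$.

In Sections 6.2 and 6.3, fix a scale $k$ and write $s=s_k$. Let $\mathcal U$ be the set of cell prefixes through scale $k$, so $|\mathcal U|=2^s$. Let $Q$ be the corresponding channel from Lemma 5.1, and put $p=\epsilon/(\gamma2^s)$. We have $\log(1/p)=s+\log(3b)+6c-\log d$. For large $b$ this gives
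$$\log(1/p)+4+2c\log b\le s-b_*.\tag{3}$$

A random $X\in\mathcal S^J$ is *$\theta$-dense* if $\Pr[X_I=y]\le2^{-\theta|I|}$ for all $I\subseteq J$ and all $y$.

### 6.2 Hashing All Cells in Parallel

One coordinate of a dense source may be determined by the others, so we cannot simply extract from the coordinates in turn. We first prove a one-cell inequality that tolerates both low entropy and a perturbed channel.

Give $\mathcal S\cup\{\star\}$ the weights $q(x)=p$ for $x\in\mathcal S$ and $q(\star)=1$.

**Lemma 6.2 (One Cell).** Suppose that:

- $(X,U)$ is any pair in $\mathcal S\times\mathcal U$, with $X\sim\nu$;
- $U'\sim Q(\cdot|X)$, and $\Lambda:=\mathsf{KL}((X,U)\|(X,U'))$ is finite;
- $Y=X$ if $\nu(X)>p$, $\ Y=\star$ otherwise, and $\alpha:=\Pr[Y\ne\star]$.

Then
$$\mathsf{KL}(U\|\mathsf{Unif})\le\mathsf{KL}(Y\|q)+4\alpha+2c\Lambda+2/c .$$

*Proof.* Define
$$f(u)=2^s\Pr[U=u],\qquad\varphi=(\log f)_+,\qquad w(x)=\big(\log(\nu(x)/p)\big)_+ .$$
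Note that $\varphi\le s$. For $v\ge0$, the set $T_v=\{\varphi>v\}$ has at most $2^{s-v}$ elements. Applying (2) with threshold $p2^v$ gives
$$\Pr[w(X)\le v<\varphi(U')]\le\mathsf{Unif}(T_v)+2\epsilon.\tag{4}$$
Let $\tau=\mathsf{TV}(U,\mathsf{Unif})=\Pr[U\in T_0]-\mathsf{Unif}(T_0)$. Pinsker's inequality and (4) at $v=0$ give
$$\tau\le\sqrt\Lambda+\alpha+2\epsilon.\tag{5}$$

Put $\zeta(x,u)=(\varphi(u)-w(x))_+$. Then
$$\begin{aligned}
\mathbb E\,2^{\zeta(X,U')/c}-1
&\le\int_0^s\frac{\ln2}{c}\,2^{v/c}\Pr[w(X)\le v<\varphi(U')]\,dv\\
&\le\mathbb E_{\mathsf{Unif}}[2^{\varphi/c}-1]+2\epsilon2^{s/c}\\
&\le\tau/c+2^{1-c}.
\end{aligned}$$
The first step uses $w\ge0$, and the second uses (4). The third uses $(f^{1/c}-1)_+\le(f-1)_+/c$ and $s\le c^2$.

The Donsker–Varadhan inequality and $\log(1+x)\le2x$ now give
$$\mathbb E\zeta(X,U)\le c\Lambda+2\tau+4c2^{-c}.$$
Therefore
$$\mathsf{KL}(U\|\mathsf{Unif})\le\mathbb E\varphi(U)\le\mathbb Ew(X)+\mathbb E\zeta(X,U)\le\mathbb Ew(X)+2\alpha+2c\Lambda+2/c .$$
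The last step uses (5), $2\sqrt\Lambda\le c\Lambda+1/c$, and $4\epsilon+4c2^{-c}\le1/c$. Finally,
$$\mathsf{KL}(Y\|q)=\mathbb Ew(X)+(1-\alpha)\log(1-\alpha)\ge\mathbb Ew(X)-2\alpha .\qquad∎$$

**Lemma 6.3 (All Cells).** Let $|J|\le m$, and let $X\in\mathcal S^J$ be $(s-b_*)$-dense. Given $X$, draw $U_i\sim Q(\cdot|X_i)$ independently. Then $W_H(U,\mathsf{Unif})\le2\delta^2m$, where $d_H$ counts cells.

*Proof.* Write $J=[j]$. For $i=j,j-1,\dots,1$, define $\Omega_i=(U_{<i},Y_{>i})$. Set $Y_i=X_i$ if the realized value of $X_i$ has conditional probability above $p$ given $\Omega_i$. Set $Y_i=\star$ otherwise. Let $A=\{i:Y_i\ne\star\}$ and $\alpha_i=\Pr[i\in A]$, and put
$$\Psi_i:=\mathsf{KL}\big((U_{\le i},Y_{>i})\,\big\|\,\mathsf{Unif}^{\otimes i}\otimes q^{\otimes(j-i)}\big).$$

Apply Lemma 6.2 to $(X_i,U_i)$ conditionally on $\Omega_i$, and average. By the chain rule,
$$\Psi_i-\Psi_{i-1}\le4\alpha_i+2c\,I(U_i;\Omega_i\mid X_i)+2/c.\tag{6}$$

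The information term need not vanish, because $Y_{>i}$ was chosen using $U_i$. We bound its sum over $i$. The variable $\Omega_i$ is a function of $(X,U_{<i},A)$, and $U_i$ is independent of $(X,U_{<i})$ given $X_i$. Hence
$$\begin{aligned}
\sum_iI(U_i;\Omega_i\mid X_i)&\le\sum_iI(U_i;A\mid X,U_{<i})\\
&=I(U;A\mid X)\\
&\le H(A)\\
&\le\sum_i(\alpha_i\log b+2/b).
\end{aligned}$$
The last step bounds the entropy of each indicator by its cross-entropy against a Bernoulli law of mean $1/(b+1)$.

Density gives $\Pr[Y=y]\le2^{-(s-b_*)|A(y)|}$, where $A(y)$ is the set of non-$\star$ coordinates of $y$. By (3),
$$\Psi_0\le-(4+2c\log b)\sum_i\alpha_i .$$
When we sum (6), all terms containing $\alpha_i$ cancel. We obtain $\mathsf{KL}(U\|\mathsf{Unif})=\Psi_j\le6j/c$. Marton's inequality finishes the proof, since $c^{-1/2}=\delta^2$. ∎

### 6.3 One Scale

The following partition decides which cells stop at the current scale.

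**Lemma 6.4 (Density-Restoring Partition, after [GPW17]).** The support of any law $\nu$ on $\mathcal S^J$ has a partition into parts $\pi$, with labels $I_\pi\subseteq J$ and $y_\pi\in\mathcal S^{I_\pi}$, such that:

- on $\pi$ we have $X_{I_\pi}=y_\pi$, and $X_{J\setminus I_\pi}$ is $s$-dense given $\pi$;
- the *regular* parts, meaning those with $\nu(\pi)\ge\delta2^{-s|I_\pi|}$, have total mass at least $1-\delta$.

*Proof.* Let $Z$ be the portion of the support not yet assigned. Choose an inclusion-maximal $I$, possibly empty, for which some $y$ has $\nu(X_I=y\mid Z)\ge2^{-s|I|}$. Make $Z\cap\{X_I=y\}$ a part, and repeat. Maximality gives density. Every part removed while $\nu(Z)\ge\delta$ is regular. ∎

The next lemma selects a part using tokens that have already been drawn. After a few prefixes are corrected, the undecided cells still have nearly uniform prefixes.

**Lemma 6.5.** Suppose that:

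- $|J|\le m$, and $\nu$ is an $s_{k-1}$-dense law on $\mathcal S^J$, partitioned as in Lemma 6.4;
- $U$ is uniform on $\mathcal U^J$;
- $r$ and $r'$ are uniform on a set of size $G\ge2^{2\delta bm}$, and $U,r,r'$ are independent.

Then some function of $(U,r,r')$ returns a part $\Pi^*$ and a vector $U^*\in\mathcal U^J$ with the following properties.

1. For each $i\in I_{\Pi^*}$, the prefix $U_i^*$ extends to a string that $\psi$ decodes to $(y_{\Pi^*})_i$.
2. $\mathbb E\,d_H(U,U^*)\le9\delta m$.
3. The pair $(\Pi^*,U^*_{J\setminus I_{\Pi^*}})$ is within total variation $11\delta$ of the following experiment: draw $\pi$ with probability $\nu(\pi)$, then draw uniform prefixes on $J\setminus I_\pi$.

*Proof.* A Hamming ball of radius $\delta m$ in at most $m$ cells has at most $\Gamma:=2^{m+\delta bm}$ points. For large $b$ we have $G\ge2^m\Gamma/\delta^2$.

**Step 1: an ideal coupling.** Draw $X\sim\nu$, let $\Pi$ be its part, and draw $U_i^\circ\sim Q(\cdot|X_i)$ independently. Form $\widetilde U$ by keeping $U^\circ$ on $I_\Pi$ and using fresh uniform prefixes elsewhere.

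Since $s_{k-1}\ge s-b_*$, Lemma 6.3 gives $W_H(U^\circ,\mathsf{Unif})\le2\delta^2m$. Given $\Pi$, the coordinates of $U^\circ$ inside and outside $I_\Pi$ are independent, and the source outside is $s$-dense. A second application of Lemma 6.3 gives $W_H(\widetilde U,U^\circ)\le2\delta^2m$.

We can therefore couple $U$ with $(\Pi,\widetilde U)$, independently of $(r,r')$, so that
$$\mathbb E\,d_H(U,\widetilde U)\le4\delta^2m,\qquad\Pr[d_H(U,\widetilde U)>\delta m]\le4\delta.\tag{7}$$

**Step 2: computing the part.** For each $I$, condition on $I_\Pi=I$. Apply Lemma 5.2 with $A=(\widetilde U_I,r)$ and $Y=\Pi$. Take $\mathcal Y_0$ to be the regular parts labeled $I$, of which there are at most $2^{s|I|}/\delta$. Call the resulting map $f_I$, and put $\Pi'=f_{I_\Pi}(\widetilde U_{I_\Pi},r)$.

Since $U_I$ is uniform, every value $(v,r_0)$ satisfies
$$\Pr[\widetilde U_I=v,\ r=r_0,\ d_H(U,\widetilde U)\le\delta m]\le\Gamma2^{-s|I|}/G .$$
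Averaging the bound of Lemma 5.2 over $I$ gives
$$\mathsf{TV}(\Pi',\Pi)\le\delta+4\delta+\sum_{I\subseteq J}\frac{2^{s|I|}}{\delta}\cdot\frac{\Gamma2^{-s|I|}}{G}\le6\delta .$$
The first term accounts for irregular parts, and the second comes from (7).

We have $I_{\Pi'}=I_\Pi$. Given $I_\Pi=I$, the vector $\widetilde U_{J\setminus I}$ is uniform and independent of $(\widetilde U_I,r)$. It is therefore still uniform given $\Pi'$.

**Step 3: computing the corrected prefixes.** For each $u$, condition on $U=u$. Apply Lemma 5.2 with $A=r'$ and $Y=(I_\Pi,\widetilde U)$. Take $\mathcal Y_0$ to be the at most $2^m\Gamma$ pairs whose second entry is within $\delta m$ of $u$.

This gives a function $(I^*,U^*)$ of $(U,r')$, with values in the support of $(I_\Pi,\widetilde U)$, such that
$$\mathsf{TV}\big((U,I^*,U^*),(U,I_\Pi,\widetilde U)\big)\le4\delta+2^m\Gamma/G\le5\delta.\tag{8}$$

Set $\Pi^*=f_{I^*}(U^*_{I^*},r)$. Both roundings preserve supports, so $Q(U_i^*|(y_{\Pi^*})_i)>0$ for $i\in I^*$. This is property 1. Property 2 follows from (7) and (8). Property 3 follows from Step 2 and (8), because $r$ is independent of each triple in (8). ∎

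### 6.4 All Scales

**Theorem 6.6 (Local Universality).** Under Assumption 6.1, decode every cell with $\psi$. For every distribution $\mu$ on $\mathcal S^m$, some predictor satisfies
$$\frac1mW_H(\widehat X,\mu)\le20L\,b^{-1/8}.$$

*Proof.* Draw the control tokens uniformly. They supply an independent pair $(r,r')$ for each of the $L$ scales. We prove the following claim by downward induction on $k$.

*Let $\nu$ be an $s_{k-1}$-dense law on $\mathcal S^J$, with $J\subseteq[m]$. There is a rule that takes prefixes through scale $k-1$ and the control pairs for scales $k,\dots,L$, and draws the remaining tokens of the cells in $J$ by a product law at each scale. If these inputs are independent and uniform, the decoded cells are within $W_H$-distance $20(L-k+1)\delta m$ of $\nu$.*

For $k=L+1$, density forces $J=\emptyset$, because $s_L=b>\log|\mathcal S|$.

For $k\le L$, draw scale $k$ uniformly on $J$. Together with the input, this gives a uniform vector $U$ of prefixes. Compute $(\Pi^*,U^*)$ by Lemma 6.5.

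- In the cells of $I_{\Pi^*}$, write at the later scales the completions given by property 1.
- In the other cells, run the rule for $k+1$ on the input $U^*_{J\setminus I_{\Pi^*}}$. Its target is the $s_k$-dense law of $X_{J\setminus I_{\Pi^*}}$ given $\Pi^*$.

All these choices are functions of tokens already drawn, so each later scale has a product law.

First imagine decoding with $U^*$ in place of $U$. By property 3, the induction hypothesis and convexity of $W_H$, the result is within $11\delta m+20(L-k)\delta m$ of $\nu$. The decoder acts on cells separately, so restoring $U$ changes at most $d_H(U,U^*)$ outputs. By property 2, this costs at most $9\delta m$ and completes the induction.

Every distribution is $0$-dense, so the case $k=1$ proves the theorem. ∎

## 7 The Optimal Approximation Error

Section 7.1 recalls the distortion-rate function. Section 7.2 combines Theorems 4.1 and 6.6.

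### 7.1 The Distortion-Rate Function

Let $\mathcal A$ be a finite set of pixel values with a metric $\rho\le1$. Extend $\rho$ to $\mathcal A^N$ by averaging over pixels. With $X$ and $Y$ ranging over $\mathcal A$-valued random variables, define
$$\Delta(R):=\sup_X\ \min_{Y:\ I(X;Y)\le R}\mathbb E\rho(X,Y).$$

**Fact 7.1.** The function $\Delta$ is continuous on $(0,\infty)$. For every $R>0$:

- (a) For each $\eta>0$ and all large $N$, at most $2^{NR}$ balls of radius $\Delta(R)+\eta$ cover $\mathcal A^N$.
- (b) For each $0\le\epsilon<\Delta(R)$ there is $R'>R$ such that, for all large $N$, some law on $\mathcal A^N$ gives every ball of radius $\epsilon$ mass at most $2^{-NR'}$.

These are standard consequences of the method of types [CK11]. Continuity holds because $\Delta$ is bounded and convex. Part (a) is the type covering lemma, applied to every type at a rate slightly below $R$.

For (b), choose $R''>R$ and a law of $X$ for which $\mathbb E\rho(X,Y)\le\epsilon$ forces $I(X;Y)>R''$. By compactness, this persists for nearby laws. Under the uniform law on a nearby type class, counting joint types bounds the mass of each ball by $\mathrm{poly}(N)\,2^{-NR''}$.

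### 7.2 Geometric Pyramids

Fix $V$, a ratio $\kappa>1$ and an integer stride $\sigma\ge1$. At resolution $h$, let $K=1+\lceil\log_\kappa h\rceil$, and let scale $k$ be a square of side $\lceil h\kappa^{k-K}\rceil$. Images have $N=(\sigma h)^2$ pixels. As $h\to\infty$,
$$\frac BN\to R:=\frac{\log V}{\sigma^2(1-\kappa^{-2})},\qquad\frac CN\to\frac R{\kappa^2}.$$

A *patch decoder* tiles the image by squares of a fixed size, apart from a boundary strip. It computes each square by applying the same table to tokens whose centers lie in that square. For a decoder class $\mathcal D$, define
$$\mathrm{err}_h(\mathcal D):=\sup_{\mu}\ \inf_{D\in\mathcal D,\ \text{predictor}}W_\rho(\widehat X,\mu).$$
By Lemma 3.4, restricting to single-layer, single-head VAR transformers does not change this quantity.

**Theorem 7.2 (Optimal Error of Next-Scale Prediction).**

- **Part 1.** If $|\mathcal D_h|\le2^{P_h}$ with $P_h=2^{o(N)}$, then $\liminf_h\mathrm{err}_h(\mathcal D_h)\ge\Delta(R/\kappa^2)$.
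- **Part 2.** For every $\eta>0$, there are patch decoders $D_h$, whose patch size and table do not depend on $h$, with $\limsup_h\mathrm{err}_h(\{D_h\})\le\Delta(R/\kappa^2)+\eta$.
- **Part 3.** If the same tokens are drawn one at a time, both statements hold with $\Delta(R)$ in place of $\Delta(R/\kappa^2)$.

*Proof of Part 1.* Fix $0\le\epsilon<\Delta(R/\kappa^2)$ and $\delta\in(0,1/3)$. Fact 7.1(b) gives $\log(1/\beta)\ge NR'$ with $R'>R/\kappa^2$. Since $\log t=o(N)$, Theorem 4.1 applies for large $h$ and gives error at least $(1-3\delta)\epsilon$. Let $\delta\to0$ and $\epsilon\to\Delta(R/\kappa^2)$.

*Proof of Part 2.* Choose $0<R'<R/\kappa^2$ with $\Delta(R')\le\Delta(R/\kappa^2)+\eta/3$. Then choose $L$ so that
$$R_L:=\frac{\log V}{\sigma^2}\sum_{j=1}^{L-1}\kappa^{-2j}>R'.$$
This is possible because $R_L\to R/\kappa^2$.

Use $m=\lfloor h/\ell\rfloor^2$ patches of $\sigma\ell\times\sigma\ell$ pixels. For $0\le j<L$, each patch contains at least $\lfloor\ell\kappa^{-j}\rfloor^2$ token centers of scale $K-j$. Put exactly that many in its cell. By Fact 7.1(a), for large $\ell$ there is a set $\mathcal S$ of patches with $\log|\mathcal S|\le R'(\sigma\ell)^2$ and covering radius at most $\Delta(R')+\eta/3$.

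We check Assumption 6.1. As $\ell\to\infty$ with $L$ fixed, we have $b\to\infty$, $\delta\to0$ and
$$\frac{b-b_*-\delta b}{(\sigma\ell)^2}\to R_L>R'.$$
Scale $K-L$ has at least $m\ell^2\kappa^{-2L}$ tokens. Since $a\le L\ell^2$, this exceeds $2L\lceil2\delta am\rceil$ for large $\ell$, uniformly in $m\ge1$. Fix one $\ell$ for which the assumption holds and $20L\delta\le\eta/3$.

Given $\mu$, round every patch to $\mathcal S$ and apply Theorem 6.6 to the resulting law on $\mathcal S^m$. Rounding costs at most $\Delta(R')+\eta/3$, and generation costs at most $\eta/3$. The boundary strip costs $O(\ell/h)$.

*Proof of Part 3.* With one token per step, $C=B-\log V$, so the proof of Part 1 gives $\Delta(R)$. Conversely, the chain rule realizes every token law. Any table from a cell onto $\mathcal S$ therefore works, and one exists when $\log|\mathcal S|\le b$. Finally, $b/(\sigma\ell)^2$ tends to $R$ as $\ell$ and then $L$ grow. ∎

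**Example 7.3.** For binary pixels, $\Delta(R)=H_2^{-1}(1-R)$ on $(0,1]$, where $H_2$ is the binary entropy on $[0,1/2]$. Take $V=4096$, $\sigma=4$ and $\kappa=2$, so that $R=1$. Next-token prediction has vanishing worst-case error. The optimal worst-case error of VAR tends to $H_2^{-1}(3/4)$, or about $21.5\%$ of the pixels.

**Remark 7.4.** The decoder of [TJY+24] sums up-sampled token embeddings and then applies a network. With finite-precision weights, it is covered by our lower bounds. With nearest-neighbor up-sampling and one channel per scale, the sum retains every token, so our decoders can also be written in this form.

## 8 Conclusion

We determined when VAR transformers are universal as generative models. The cost of parallel sampling is the largest scale of the pyramid, up to a logarithmic number of bits. A larger transformer cannot recover this cost, and asymptotically a local decoder does not increase it.

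Like other universality theorems, these are worst-case statements about representation. Particular distributions can be cheaper, our feed-forward layers may be exponentially wide, and the patch tables are large. We do not analyze training with a residual-quantization encoder, or models with continuous tokens. It remains open how close learned tokenizers come to the capacity.
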